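\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\EK}{\mathcal E_K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{The Price of Removing the Second Step in Localization from Range Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng, Mu, Chen, Shi and Wu attain the Cram\'er--Rao lower bound (CRLB) for range-based localization in $\R^n$ in two steps. The first uses $n+1$ sums over the sensors, and the second uses $n$ more sums whose weights depend on the first estimate. We ask how well a single round of $K$ sums can do. The noise is Gaussian and the sensor positions are i.i.d., bounded and known. The summands are any fixed square-integrable functions that are absolutely continuous in the range, and the fusion rule is arbitrary. Let $\EK$ be the least possible relative excess of the asymptotic mean squared error over the CRLB, in the worst case over a bounded open target region. We prove that $\EK=0$ if and only if the sensors occupy at most $K$ sites. If the non-atomic part of the sensor distribution gives mass to the closure of the target region, then $\EK$ has order $q/K$ as $K\to\infty$, up to factors depending only on $n$ and the conditioning of the Fisher information. Here $q$ is the largest such mass in a ball whose radius is the noise standard deviation. If the sensors have a density and keep a positive distance from the target region, then $\EK=\exp(-\Theta(\sqrt K))$ in both two and three dimensions.
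\end{abstract}

\section{Introduction}
\subsection{Background}
\IEEEPARstart{E}{stimating} a position from noisy distances to $m$ sensors leads to a nonconvex least squares (LS) problem. Zeng \textit{et al.}~\cite{zeng} showed that this problem need not be solved when $m$ is large. They compute a $\sqrt m$-consistent estimate from the squared ranges and refine it by one Gauss--Newton (GN) iteration. The result asymptotically attains the Cram\'er--Rao lower bound (CRLB).

The two steps use the data in different ways. Let $a_i\in\R^n$ be the known sensor positions and $d_i$ the measured ranges. The first step needs only the $n+1$ numbers $\sum_i d_i^2$ and $\sum_i d_i^2a_i$. A network can form such sums without collecting individual measurements, for example by consensus or by superposition on a shared channel. The GN step needs $n$ further sums, but their weights depend on the first estimate. It therefore requires a second round of communication, or a second pass over stored data.

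A natural way to improve on~\cite{zeng} would be to use more, or better chosen, sums in the first step and to drop the second. This paper determines how far that improvement can go.

\subsection{Related Works}
Noniterative localization from squared ranges is well established~\cite{chan,cheung,beck}. With suitable weights, such methods approach the CRLB as the noise tends to zero. We keep the noise fixed and let $m$ grow. In this regime Larsson and Danev~\cite{larsson} compared squared-range LS with LS, and found geometries with no gap and geometries with an arbitrarily large gap. Their result concerns one estimator. Weiss~\cite{weiss} bounds the localization accuracy obtainable from waveforms compressed in the rate--distortion optimal way, which again fixes the compression rule.

Inference from sums of features appears in type-based multiple access~\cite{mergen}, likelihood consensus~\cite{hlinka} and lidar sketching~\cite{sheehan}. For given features, the efficiency of the generalized method of moments is described by projecting the score onto their span~\cite{hansen,carrasco}. The closest recent work is that of Jiang \textit{et al.}~\cite{jiang}, who use this projection to show that mean-pooled estimators approach full efficiency as the number of features grows. In the other direction, the Pitman--Koopman--Darmois theorem~\cite{koopman} rules out sufficient statistics of fixed dimension outside exponential families, but gives no rate. We know of no earlier bound for localization on the loss incurred by the best choice of $K$ sums.

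Our proofs lead to the kernel $(x-a)/\|x-a\|$. Piecewise polynomial approximation of such kernels goes back to Birman and Solomyak~\cite{birman}. Rozenblum and Tashchiyan~\cite{rozenblum} obtain singular value bounds of order $1/k$ for Ahlfors regular measures, and asymptotics on Lipschitz surfaces. Upper bounds that are uniform in the measure belong to the weak type theory of~\cite{nazarov,caspers}, and we do not claim them as new. We also need a lower bound that is uniform over all non-atomic measures, which we prove.

\subsection{Contributions and Organization}
We assume Gaussian noise and i.i.d.\ sensor positions (Assumptions~\ref{as:noise} and~\ref{as:dep}). The summands may be nonlinear, subject to the regularity in Definition~\ref{def:sum}, and the fusion rule is unrestricted. Let $\EK$ be the optimal worst-case relative excess over the CRLB with $K$ sums. Our contributions are the following.
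\begin{enumerate}
\item[$(i).$] We prove that $\EK=0$ exactly when the sensors occupy at most $K$ sites. Thus an efficient one-round estimator needs one sum per site, whereas two rounds need $2n+1$ sums in total.
\item[$(ii).$] We prove that $\EK=O(1/K)$ for every deployment, and we determine the coefficient of $1/K$ up to factors that depend only on $n$ and the conditioning of the Fisher information. It is the largest non-atomic sensor mass in the closed target region that fits in a ball of radius $\sigma$, the noise standard deviation. The construction that attains this order clips the ranges, so that distant groups of sensors can share the same sums.
\item[$(iii).$] If the sensors stay away from the target region and their distribution has an absolutely continuous part, we prove that $\log(1/\EK)$ has order $K^{1/n}$ for even $n$ and $K^{1/(n-1)}$ for odd $n$.
\end{enumerate}

Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:exact}, \ref{sec:near} and~\ref{sec:far} give results $(i)$, $(ii)$ and $(iii)$. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

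{\bf Notations:} $[v]_j$ is the $j$-th entry of a vector $v$, and $\Ball(y,\rho)$ is a closed ball. The total mass of a measure $\nu$ is $|\nu|$. Positive constants $c_n,C_n$ depend only on $n$. All constants may change from line to line.

\section{One-Round Localization with Range Measurements}\label{sec:model}
\subsection{Range Measurements and the CRLB}
Let $n\ge2$. Put $f_x(a)=\|x-a\|$ and $u_x(a)=(x-a)/\|x-a\|$, with $u_x(x)=0$. A target at $x\in\X$ produces the measurements
\begin{equation*}
d_i=f_x(a_i)+r_i,\qquad i=1,\dots,m.
\end{equation*}

\begin{assumption}\label{as:noise}
The noises $r_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the sensor positions.
\end{assumption}

\begin{assumption}\label{as:dep}
The positions $a_i$ are i.i.d.\ with law $\mu$, whose support $\A$ is compact and lies in no hyperplane. The target region $\X\subset\R^n$ is nonempty, bounded and open, and contains no atom of $\mu$.
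\end{assumption}

Both assumptions hold throughout, and $\mu$, $\sigma$ and $\X$ are known to the designer. Write $P_x$ for the law of one pair $(a,d)$, and set
\begin{equation*}
H(x)=\int u_xu_x^\top\,d\mu,\qquad \lambda=\inf_{x\in\X}\lambda_{\min}(H(x)).
\end{equation*}
Then $\tr H(x)=1$. Also $\lambda>0$, because $H(x)\succeq{\rm Cov}(a)/D^2$, where $D$ is the diameter of $\X\cup\A$. The CRLB, multiplied by $m$, is
\begin{equation*}
{\rm CRLB}(x)=\sigma^2\tr H(x)^{-1}.
\end{equation*}

\subsection{One-Round Estimators and Some Existing Methods}
\begin{definition}\label{def:sum}
A \emph{summary of size $K$} is a Borel map $\phi:\A\times\R\to\R^K$, not depending on $m$, such that each $\phi(a,\cdot)$ is locally absolutely continuous and $\E_x\|\phi\|^2<\infty$ for all $x\in\X$. A \emph{one-round estimator} based on $\phi$ is a sequence
\begin{equation*}
\hat x_m=g_m\Big(\sum_{i=1}^m\phi(a_i,d_i);\ a_1,\dots,a_m\Big)
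\end{equation*}
with arbitrary measurable maps $g_m$.
\end{definition}

Some regularity is needed here. A step function with rationally independent values would encode an entire histogram in a single real sum. Absolute continuity excludes this, while allowing polynomials, clipping and ReLU networks.

The squared-range LS estimator~\cite{beck} and the four first-step estimators of~\cite{zeng} (Bias-Eli, Noise-Est and their linear versions) are all based on
\begin{equation}\label{eq:phi0}
\phi_0(a,d)=(d^2,\ d^2a)\in\R^{n+1}.
\end{equation}
For example, the linear versions regress $d_i^2-\|a_i\|^2$ on $(-2a_i,1)$ and return the first $n$ coefficients $\tilde x_m$. The regression errors are centered with uniformly bounded variance, and the normalized Gram matrix has a nonsingular limit. Hence, when the target is at $x_m=x+O(m^{-1/2})$ with $x\in\X$,
\begin{equation}\label{eq:pilot}
\tilde x_m-x_m=O_p(m^{-1/2}).
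\end{equation}
We call any estimator with property~\eqref{eq:pilot} a \emph{pilot}.

The GN step of~\cite{zeng} uses the further sums $\sum_i d_iu_{\tilde x_m}(a_i)$, so it is not one-round. For $x\in\X\setminus\A$ the assumptions of~\cite{zeng} hold almost surely, and the two-step estimator has asymptotic covariance $\sigma^2H(x)^{-1}/m$.

\subsection{Problems of Interest}
To cover biased estimators, we use the local asymptotic minimax risk~\cite[Ch.~8]{vdv}. With $x_h=x+h/\sqrt m$, it is
\begin{equation*}
\mathcal R(x)=\sup_{b,\tau>0}\liminf_{m\to\infty}\sup_{\|h\|\le\tau}
\E_{x_h}\min\{b,m\|\hat x_m-x_h\|^2\}.
\end{equation*}
The quantity of interest is
\begin{equation*}
\EK=\inf\ \sup_{x\in\X}\Big(\frac{\mathcal R(x)}{{\rm CRLB}(x)}-1\Big),
\end{equation*}
where the infimum is over all summaries of size $K$ and all one-round estimators based on them. \textit{We ask when $\EK$ vanishes, and how fast it decays when it does not.}

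\section{Asymptotic Efficiency in One Round}\label{sec:exact}
\subsection{Information Retained by a Summary}
Define the normalized score and the centered summary by
\begin{equation*}
z_x=\sigma^{-1}(d-f_x(a))\,u_x(a),\qquad \tilde\phi_x=\phi-\E_x[\phi\mid a].
\end{equation*}
The part of the score that the summary misses is measured by
\begin{equation}\label{eq:loss}
\ell_\phi(x)=\min_{W\in\R^{n\times K}}\E_x\|z_x-W\tilde\phi_x\|^2 .
\end{equation}

\begin{lemma}\label{lem:risk}
(i) Every one-round estimator based on $\phi$ satisfies
\begin{equation*}
\mathcal R(x)/{\rm CRLB}(x)-1\ge(\lambda/n)\,\ell_\phi(x),\qquad x\in\X.
\end{equation*}
(ii) Suppose that $\|\phi(a,d)-\phi(a,d')\|\le\Psi(a)|d-d'|$ with $\Psi\in L^2(\mu)$, and that $\ell:=\sup_\X\ell_\phi<\lambda$. From $\sum_i\phi(a_i,d_i)$, the positions and any pilot, one can form an estimator with
\begin{equation*}
\mathcal R(x)/{\rm CRLB}(x)-1\le\ell/(\lambda-\ell),\qquad x\in\X.
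\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{app:risk}. For a finite measure $\nu$, a finite-dimensional space $V\subset L^2(\nu)$ and a set $\Y\subset\R^n$, put
\begin{align*}
\err_\nu(x,V)&=\sum_{j=1}^n\dist_{L^2(\nu)}^2([u_x]_j,V),\\
w_K(\nu,\Y)&=\inf_{\dim V\le K}\ \sup_{x\in\Y}\err_\nu(x,V).
\end{align*}
A \emph{linear} summary $\phi=d\,\psi(a)$ has $\ell_\phi(x)=\err_\mu(x,V)$, where $V$ is spanned by the entries of $\psi$. For a nonlinear summary, the space onto which~\eqref{eq:loss} projects moves with $x$. The next lemma extracts a fixed space from it.

Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density, and let
\begin{equation*}
\beta(\rho)=\sigma^{-2}\int_\R t^2\gamma(|t|+\rho)\,dt .
\end{equation*}
This number is positive and depends only on $\rho/\sigma$.

\begin{lemma}\label{lem:lin}
For every summary $\phi$ of size $K$ and every $\rho>0$, there is a space $V$ of functions on $\A$, with $\dim V\le K$, such that
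\begin{equation*}
\ell_\phi(x)\ge\beta(\rho)\err_\nu(x,V)
\end{equation*}
for all $x\in\X$ and all measures $\nu\le\mu$ carried by $\Ball(x,\rho)$.
\end{lemma}
\begin{proof}
Write $\gamma_0(t)=\gamma(|t|+\rho)$ and $\beta=\beta(\rho)$. Set $\psi(a)=\int t\phi(a,t)\gamma_0(t)\,dt$ where the integral converges absolutely, and $\psi(a)=0$ elsewhere. Let $V$ be spanned by the entries of $\psi$.

For $a\in\Ball(x,\rho)$, the conditional density of $d$ under $P_x$ is at least $\gamma_0$. By Cauchy--Schwarz, the integral converges $\nu$-a.e.\ and $V\subset L^2(\nu)$. Let $g=[z_x]_j-v^\top\tilde\phi_x$ with $v\in\R^K$. Since $\gamma_0$ is even, terms that depend only on $a$ drop out of the following integral:
\begin{equation*}
\int t\,g(a,t)\gamma_0(t)\,dt=\sigma\beta[u_x(a)]_j-v^\top\psi(a).
\end{equation*}
Cauchy--Schwarz now gives
\begin{equation*}
\E_x[g^2\mid a]\ge\beta\Big([u_x(a)]_j-\frac{v^\top\psi(a)}{\sigma\beta}\Big)^2 .
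\end{equation*}
Integrate against $\nu$, minimize over $v$ and sum over $j$.
\end{proof}

Write $w_K=w_K(\mu,\X)$. Lemmas~\ref{lem:risk} and~\ref{lem:lin} give
\begin{equation}\label{eq:sandwich}
\EK\ge\frac{\lambda\beta(D)}{n}\,w_K,\qquad
\mathcal E_{K+n+1}\le\frac{w_K}{\lambda-w_K}.
\end{equation}
The second inequality holds when $w_K<\lambda$. It uses a linear summary, together with~\eqref{eq:phi0} for the pilot.

\subsection{The Number of Sums Needed for Efficiency}
\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:noise} and~\ref{as:dep}, $\EK=0$ if and only if $\A$ has at most $K$ points. In that case some one-round estimator with $K$ sums has $\mathcal R={\rm CRLB}$ throughout $\X$.
\end{theorem}
\begin{proof}
Suppose that $\A=\{p_1,\dots,p_M\}$ with $M\le K$. The summary $(d\,\mathbf 1\{a=p_k\})_{k\le M}$ has $\ell_\phi=0$. It determines the mean range $\bar d_k$ at each site, and regressing $\bar d_k^2-\|p_k\|^2$ on $(-2p_k,1)$ gives a pilot. Lemma~\ref{lem:risk} applies.

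Conversely, let $p_0,\dots,p_K$ be distinct points of $\A$. Suppose that $\sum_k\alpha_ku_x(p_k)=0$ for all $x\in\X\setminus\{p_0,\dots,p_K\}$. By analyticity this identity extends to the connected set $\R^n\setminus\{p_0,\dots,p_K\}$. The function $x\mapsto u_x(p_k)$ has no limit at $p_k$, while the other terms do. Hence every $\alpha_k$ is zero.

We can therefore choose $K+1$ functions of the form $[u_x]_j$, with $x\in\X\setminus\{p_0,\dots,p_K\}$, whose vectors of values at $p_0,\dots,p_K$ are linearly independent. They are continuous at these points of $\supp\mu$, so they are independent in $L^2(\mu)$. Let $\eta>0$ be the least eigenvalue of their Gram matrix. Any $V$ with $\dim V\le K$ is orthogonal to some combination of them with a unit coefficient vector. That combination has squared distance at least $\eta$ from $V$. Thus $w_K\ge\eta/(K+1)$, and~\eqref{eq:sandwich} gives $\EK>0$.
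\end{proof}

\begin{remark}
The theorem applies with $\X$ replaced by any nonempty open subset. If there are more than $n+1$ sites, no estimator based on~\eqref{eq:phi0} is efficient throughout any such subset. If there are infinitely many sites, no one-round estimator is.
\end{remark}

\section{Optimal Efficiency Loss for General Deployments}\label{sec:near}
Let $\mu_c$ be the non-atomic part of $\mu$, and define
\begin{equation*}
q=\sup_{y\in\R^n}\mu_c\big(\overline\X\cap\Ball(y,\sigma)\big).
\end{equation*}

\begin{theorem}\label{thm:near}
Under Assumptions~\ref{as:noise} and~\ref{as:dep},
\begin{align}
\EK&\ge c_n\lambda q/K &&\text{for all }K\ge1,\label{eq:low}\\
\EK&\le C_n/(\lambda K) &&\text{for all }K\ge C_n/\lambda,\label{eq:up}
\end{align}
and
\begin{equation}\label{eq:upq}
\limsup_{K\to\infty}K\EK\le C_nq/\lambda .
\end{equation}
\end{theorem}

No smoothness of $\mu$ is assumed. The sensors may fill a volume, lie on walls or occupy a fractal set. In every case, $\EK=\Theta(1/K)$ if $\mu_c(\overline\X)>0$, and $\EK=o(1/K)$ otherwise. The reason is the following lemma, proved in Appendix~\ref{app:width}.

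\begin{lemma}\label{lem:width}
Let $\nu$ be a nonzero finite measure on $\R^n$ with compact support, and let $K\ge1$.

(i) For every bounded $\Y$, $w_K(\nu,\Y)\le C_n|\nu|/K$.

(ii) If $\nu$ has no atoms, then $w_K(\nu,\supp\nu)\ge c_n|\nu|/K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
For~\eqref{eq:low}, fix $y$ such that the restriction $\nu$ of $\mu_c$ to $\overline\X\cap\Ball(y,\sigma)$ is nonzero. Given $\phi$, take $V$ from Lemma~\ref{lem:lin} with $\rho=3\sigma$. Then
\begin{equation*}
\ell_\phi(x)\ge\beta(3\sigma)\err_\nu(x,V),\qquad x\in\X\cap\Ball(y,2\sigma).
\end{equation*}
Every point of $\supp\nu$ is a limit of such points $x$. The map $x\mapsto u_x$ is continuous in $L^2(\nu)$, because $\nu$ has no atoms. Since $\beta(3\sigma)$ is an absolute constant, Lemma~\ref{lem:width}(ii) gives $\sup_\X\ell_\phi\ge c_n|\nu|/K$. Apply Lemma~\ref{lem:risk}(i) and take the supremum over $y$.

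Inequality~\eqref{eq:up} follows from~\eqref{eq:sandwich} and Lemma~\ref{lem:width}(i). The construction for~\eqref{eq:upq} is in Appendix~\ref{app:reuse}.
\end{proof}

\begin{remark}\label{rem:linear}
The factor $q$ requires nonlinear summaries. For a linear summary, the same argument applies with $\nu=\mu_c|_{\overline\X}$ and without Lemma~\ref{lem:lin}. It gives an excess of at least $c_n\lambda\mu_c(\overline\X)/K$, however small $\sigma$ is. Our construction replaces $d$ by $\min\{d,\theta\}$. A sensor far from the target then contributes an almost constant value, and barely disturbs a sum that it shares with sensors near the target. This borrows the ideas of sensor censoring~\cite{rago} and cellular frequency reuse.
\end{remark}

\section{Optimal Efficiency Loss for Separated Deployments}\label{sec:far}
If the sensors keep a positive distance from $\X$, then $q=0$ and the loss decays much faster. Put $\bar n=2\lfloor n/2\rfloor$.

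\begin{theorem}\label{thm:far}
Under Assumptions~\ref{as:noise} and~\ref{as:dep}, suppose that $\dist(\X,\A)>0$. There is $c>0$ such that, for all large $K$,
\begin{equation*}
\EK\le\exp(-cK^{1/\bar n}).
\end{equation*}
If $\mu$ also has a nonzero absolutely continuous part, there is $C$ such that, for all large $K$,
\begin{equation*}
\EK\ge\exp(-CK^{1/\bar n}).
\end{equation*}
The constants $c$ and $C$ depend only on $\mu$ and $\X$.
\end{theorem}

The theorem follows from~\eqref{eq:sandwich} and the next lemma, proved in Appendix~\ref{app:far}.

\begin{lemma}\label{lem:far}
Let $\nu$ be a finite measure with compact support, and let $\Y$ be bounded with $\dist(\Y,\supp\nu)>0$. The following hold for all $K\ge1$, with constants depending on $\nu$ and $\Y$.

(i) $w_K(\nu,\Y)\le C\exp(-cK^{1/\bar n})$.

(ii) If $\Y$ has interior points and $\nu$ has a nonzero absolutely continuous part, then $w_K(\nu,\Y)\ge\exp(-CK^{1/\bar n})$.
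\end{lemma}

\begin{remark}
Under the hypotheses of the lower bound, an excess of $\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ sums in both the plane and space. The third dimension does not raise the exponent because distance is biharmonic in $\R^3$. Fast multipole methods exploit the same fact~\cite{gumerov}. The lower bound shows that no such saving is available in the plane.
\end{remark}

\section{Examples and Discussions}\label{sec:ex}
\begin{example}[Sensors on a wall]
Let $\X$ be the open unit disc, and let $\mu$ be uniform on the unit circle. Every target satisfies the assumptions of~\cite{zeng}, so five sums in two rounds attain the CRLB. In complex notation, $u_x(a)^2=a(x-a)/(\bar xa-1)$ on the circle. This function is holomorphic in the disc and vanishes at $a=0$, so its mean is zero and $H(x)=I/2$. Also, $q$ is comparable to $\min\{\sigma,1\}$. Theorem~\ref{thm:near} gives, with absolute constants,
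\begin{equation*}
c\,\frac{\min\{\sigma,1\}}K\le\EK\le C\,\frac{\min\{\sigma,1\}}K .
\end{equation*}
The lower bound holds for all $K$, and the upper bound for $K\ge K_0(\sigma)$.
\end{example}

\begin{example}[Sensors throughout a room]
Let $\mu$ be uniform on $\X=(0,1)^n$, and let $\sigma\le1$. As $K\to\infty$, the optimal excess has order $\sigma^n/K$. By Remark~\ref{rem:linear}, linear summaries lose at least $c_n/K$.
\end{example}

\begin{example}[Repeated measurements]
Let $\mu$ be uniform on the ten sites in $\R^3$ used in the simulations of~\cite{zeng}. The first step there uses four sums, and the two steps together use seven. By Theorem~\ref{thm:exact}, one-round efficiency on an open region avoiding the sites takes exactly ten.
\end{example}

We have not optimized the constants, and the value of $c_n$ produced by Appendix~\ref{app:width} is very small. The lower bounds concern summands fixed before the ranges are observed. They do not apply to recursive schemes in which a sensor sees the running estimate.

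\section{Conclusions}\label{sec:con}
In the Gaussian range model, the second step of~\cite{zeng} cannot be replaced without loss by a summary with fewer sums than there are sensor sites. When non-atomic sensor mass reaches the target region, a worst-case relative excess of $\epsilon$ takes $\Theta(1/\epsilon)$ sums. When the sensors have a density and are separated from the region, it takes $\Theta(\log^2(1/\epsilon))$ sums in two and three dimensions. We do not know whether $K\EK$ converges in the first case.

\appendices

\section{Proof of Lemma~\ref{lem:risk}}\label{app:risk}
Let $\Sigma(x)=\E_x[\tilde\phi_x\tilde\phi_x^\top]$ and $B(x)=\E_x[\tilde\phi_xz_x^\top]$. We have $v^\top\Sigma(x)v=0$ exactly when $v^\top\phi(a,\cdot)$ is constant for $\mu$-a.e.\ $a$. This condition does not involve $x$, and the corresponding sum is a function of the positions. We discard such directions and assume that $\Sigma(x)$ is a nonsingular $k\times k$ matrix. Put
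\begin{equation*}
H_\phi=B^\top\Sigma^{-1}B,\qquad L=H-H_\phi .
\end{equation*}
Then $L$ is the covariance of the residual in~\eqref{eq:loss}, so $L\succeq0$ and $\tr L=\ell_\phi$.

\subsection{Part (i)}
Fix $x$, and change coordinates so that $\Sigma(x)=I$. Given the positions, $\hat x_m$ is a function of
\begin{equation*}
S_m=m^{-1/2}\sum_{i=1}^m\tilde\phi_x(a_i,d_i).
\end{equation*}
We show that, for almost every sequence of positions and every $h$, the conditional law of $S_m$ under $x_h$ converges in total variation to $\mathcal N(Bh/\sigma,I)$. This is trivial if $k=0$.

\emph{Weak convergence.} The function $\omega_\delta(a)=\sup_{y\in\Ball(x,\delta)}\|u_y(a)-u_x(a)\|$ is at most $2$, and tends to zero $\mu$-a.e.\ as $\delta\to0$. By the strong law, almost surely,
\begin{align*}
&\sum_i\big(f_{x_h}(a_i)-f_x(a_i)-m^{-1/2}h^\top u_x(a_i)\big)^2\\
&\qquad\le\frac{\|h\|^2}{m}\sum_i\omega_{\|h\|/\sqrt m}(a_i)^2\to0 .
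\end{align*}
The conditional log-likelihood ratio of $x_h$ against $x$ is therefore
\begin{equation*}
\frac{h^\top}{\sigma\sqrt m}\sum_iz_x(a_i,d_i)-\frac{h^\top Hh}{2\sigma^2}+o_p(1).
\end{equation*}
The strong law, applied to conditional second moments and their tails, verifies Lindeberg's condition for $(\tilde\phi_x,z_x)$. The central limit theorem and Le Cam's third lemma~\cite[Ch.~6]{vdv} give the weak limit.

\emph{Convergence in total variation.} We use the classical splitting argument for local limit theorems. For $v\ne0$, the derivative $v^\top\partial_d\phi$ is nonzero with positive probability. Otherwise absolute continuity would make $v^\top\phi(a,\cdot)$ constant for a.e.\ $a$. By induction, $k$ independent copies of $\partial_d\phi(a,d)$ are linearly independent with positive probability.

Thus, for a set of $(a_1,\dots,a_k)$ of positive probability, the map $t\mapsto\sum_{j\le k}\phi(a_j,t_j)$ has an invertible derivative on a bounded set of positive Lebesgue measure in $\R^k$. That set is a countable union of sets on which the map is bi-Lipschitz. Hence the image of Lebesgue measure on it has a density.

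The convolution of two nonzero densities dominates the convolution of their truncations, which is continuous and nonzero. It is therefore bounded below on some cube with rational vertices. Also, the conditional density of $d$ is bounded below on each bounded interval, uniformly in the position and the target. By countability, there are a cube $Q\subset\R^k$, a number $\eta>0$ and a positive-probability set of \emph{good} $2k$-tuples of positions with the following property. Given a good tuple, under any target in $\X$, the law of $\sum_{j\le2k}\phi(a_j,d_j)$ dominates $\eta$ times the uniform law on $Q$.

Group the sensors into consecutive blocks of $2k$. Almost surely, a positive limiting fraction of the blocks is good. Generate each good block sum by tossing an independent coin, which selects the uniform law with probability $\eta$. For some $c>0$, with probability tending to one, at least $\lfloor cm\rfloor$ coins do so. The centered sum of $\lfloor cm\rfloor$ independent uniform vectors, divided by $\sqrt m$, converges in total variation to a nondegenerate Gaussian vector $Z_0$, by the local limit theorem for densities.

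Consequently the law of $S_m$ is within $o(1)$ in total variation of that of $Z_0+T_m$, for some $T_m$ independent of $Z_0$. The latter laws have uniformly bounded and uniformly Lipschitz densities. Their weak convergence thus implies pointwise convergence of the densities, and Scheff\'e's lemma proves the claim.

\emph{The risk bound.} Give $h$ the prior $\pi=\mathcal N(0,tI)$. In the limit experiment, the posterior is Gaussian with covariance $\Gamma_t=(H_\phi/\sigma^2+I/t)^{-1}$. By Anderson's lemma, the Bayes risk for the loss $\min\{b,\|\cdot\|^2\}$ is $\E\min\{b,\|Z\|^2\}$, where $Z\sim\mathcal N(0,\Gamma_t)$. The loss is bounded, so the claim and dominated convergence give
\begin{equation*}
\mathcal R(x)\ge\E\min\{b,\|Z\|^2\}-b\,\pi(\|h\|>\tau).
\end{equation*}
Let $\tau$, $b$ and $t$ tend to infinity, in this order. If $H_\phi$ is singular, then $\mathcal R(x)=\infty$. Otherwise $\mathcal R(x)\ge\sigma^2\tr H_\phi^{-1}$. Finally,
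\begin{equation*}
(H-L)^{-1}\succeq H^{-1}+H^{-1}LH^{-1}.
\end{equation*}
Since $H\preceq I$ and $\tr H^{-1}\le n/\lambda$, part (i) follows.

\subsection{Part (ii)}
We have $H_\phi\succeq H-\ell I\succeq(1-\ell/\lambda)H$. By dominated convergence, $B$ and $\Sigma$ are continuous on $\X$, and hence so is $G=\sigma H_\phi^{-1}B^\top\Sigma^{-1}$. When the pilot $\tilde x$ lies in $\X$, use the one-step moment estimator
\begin{equation*}
\hat x_m=\tilde x+G(\tilde x)\,\frac1m\sum_i\tilde\phi_{\tilde x}(a_i,d_i),
\end{equation*}
and otherwise return $\tilde x$. No second round is needed, because $\tilde\phi_{\tilde x}-\phi$ does not depend on $d$.

Let the target be $x_m=x+O(m^{-1/2})$. The map $y\mapsto\E_y[\phi\mid a]$ is $\Psi(a)$-Lipschitz. For $a\ne x$ it is continuously differentiable near $x$, and its derivative at $x$ has $\mu$-mean $B(x)/\sigma$. Its linearization error between $y,y'\in\Ball(x,\delta)$ is at most $\|y-y'\|\,\omega'_\delta(a)$, where $\omega'_\delta\le2\Psi$ and $\omega'_\delta\to0$ a.e.\ as $\delta\to0$. The law of large numbers and~\eqref{eq:pilot} give
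\begin{equation*}
\frac1m\sum_i(\tilde\phi_{\tilde x}-\tilde\phi_{x_m})(a_i,d_i)
=\frac{B(x)}\sigma(x_m-\tilde x)+o_p(m^{-1/2}).
\end{equation*}
The difference $\tilde\phi_{x_m}(a,f_{x_m}(a)+r)-\tilde\phi_x(a,f_x(a)+r)$ is centered, and has norm at most $2\Psi(a)\|x_m-x\|$. Hence $m^{-1/2}\sum_i\tilde\phi_{x_m}(a_i,d_i)$ converges in law to $\mathcal N(0,\Sigma(x))$. Since $GB=\sigma I$,
\begin{equation*}
\sqrt m(\hat x_m-x_m)\to\mathcal N(0,\sigma^2H_\phi(x)^{-1})
\end{equation*}
in law along every such sequence. Therefore $\mathcal R(x)=\sigma^2\tr H_\phi^{-1}\le{\rm CRLB}(x)/(1-\ell/\lambda)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}
Normalize $|\nu|=1$. To allow atoms to be split, work on $\Omega=\R^n\times[0,1]$ with the product of $\nu$ and Lebesgue measure. The first coordinate of a point of $\Omega$ is its position. Let $U$ be the $\R^n$-valued kernel $u_x(a)$ on $\Omega\times\Omega$. It is antisymmetric. Kernel norms below are $L^2$ norms unless stated otherwise. We say that a kernel has rank at most $K$ if each of its $n$ entries does.

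\emph{Step 1: a partition.} Fix an integer $N\ge1$. We choose disjoint sets $E_1,\dots,E_N$ of mass $1/N$. Given the earlier ones, let $\Omega_i=\Omega\setminus\bigcup_{k<i}E_k$. Take a closed ball $\Ball(y_i,\rho_i)$ of least radius that carries mass at least $1/N$ of $\Omega_i$; it exists by compactness. Choose $E_i\subset\Omega_i$ with positions in this ball.

If $\rho_i>0$, every ball of radius $\rho_i/2$ carries mass less than $1/N$ of $\Omega_i$. By covering, $\Ball(y_i,2^l\rho_i)$ carries mass at most $C_n2^{ln}/N$ of $\Omega_i$, for all $l\ge0$.

Let $p$ be the dimension of the space of polynomials on $\R^n$ of degree less than $n$. Let $P$ be the projection in $L^2(\Omega)$ onto the orthogonal complement of the functions that equal such a polynomial on each $E_i$. It acts separately on each $E_i$. For a kernel $F$, put $F^\perp=(P\otimes P)F$. We claim that
\begin{equation}\label{eq:HS}
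\|U^\perp\|^2\le C_n/N .
\end{equation}

If $\rho_i=0$, then $(I\otimes P)U$ vanishes on $\Omega\times E_i$. Otherwise, Taylor's theorem shows that $u_x$ is within
\begin{equation*}
C_n\min\{1,(\rho_i/\|x-y_i\|)^n\}
\end{equation*}
of a polynomial of degree less than $n$, uniformly on $\Ball(y_i,\rho_i)$. Summing over dyadic shells around $y_i$ gives
\begin{equation*}
\|(I\otimes P)U\|^2_{\Omega_i\times E_i}
\le\frac{C_n}{N}\sum_{l\ge0}2^{-2ln}\,\frac{2^{ln}}N\le\frac{C_n}{N^2}.
\end{equation*}
The same bound holds for $U^\perp$, since $P$ acts blockwise. The sets $\Omega_i\times E_i$ and their transposes cover $\Omega\times\Omega$ up to a null set. As $U^\perp$ is antisymmetric, \eqref{eq:HS} follows.

\emph{Step 2: proof of (i).} The kernel $U-U^\perp$ has rank at most $2pN$. Averaging it over the auxiliary coordinates increases neither its rank nor its distance from $U$. So there is $V\subset L^2(\nu)$ with $\dim V\le2npN$ and $\int\err_\nu(x,V)\,d\nu(x)\le C_n/N$.

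Apply this to $(\pi+\nu)/2$, where $\pi$ is any finitely supported probability measure. Using $\err_\nu\le1$ for small $K$, we obtain
\begin{equation}\label{eq:avg}
\inf_{\dim V\le K}\int\err_\nu(x,V)\,d\pi(x)\le C_n/K .
\end{equation}

We pass to the worst case by a standard convex relaxation. Every sequence in $\{u_x:x\in\Y\}$ has a pointwise convergent subsequence, so this family is totally bounded in $L^2(\nu)$. Take a finite $K^{-1/2}$-net in it, and let $\mathcal H$ be the span of the entries of the net points. Projecting $V$ onto $\mathcal H$ does not increase the error at any net point.

Apply the minimax theorem to probability measures on the net and to operators on $\mathcal H$ with $0\preceq T\preceq I$ and $\tr T\le K$. By~\eqref{eq:avg}, some such $T$ satisfies
\begin{equation*}
\sum_j\langle[u_x]_j,(I-T)[u_x]_j\rangle\le C_n/K
\end{equation*}
at every net point. Let $V$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$, and let $\Pi_V$ project onto it. Then $\dim V\le2K$ and $I-\Pi_V\preceq2(I-T)$. Hence $w_{2K}(\nu,\Y)\le C_n/K$, which proves (i).

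\emph{Step 3: the diagonal blocks.} Assume from now on that $\nu$ has no atoms. We show that
\begin{equation}\label{eq:block}
\|U^\perp\|^2_{E_i\times E_i}\ge c_0/N^2
\end{equation}
for every $i$, where $c_0=1/(4M^2)$ and $M=7^{4np}+1$.

On $E_i\times E_i$, the kernel $U-U^\perp$ has rank at most $2p$. Choose an everywhere defined representative of that rank and antisymmetrize it. This gives a kernel $F$ of rank at most $4p$, which equals $U-U^\perp$ a.e.\ and vanishes on the diagonal.

Draw $\xi_1,\dots,\xi_M$ independently from the normalized measure on $E_i$. Their positions are almost surely distinct, so $\|U(\xi_k,\xi_l)\|=1$ for $k\ne l$. Suppose that $\|(U-F)(\xi_k,\xi_l)\|<1/2$ for all $k\ne l$. The rows $(F(\xi_k,\xi_l))_{l\le M}$ lie in a space of dimension at most $4np$. Norm this space by the maximum over $l$ of the Euclidean norm. Each row then has norm at most $3/2$. Rows $k$ and $l$ are more than $1/2$ apart, as column $l$ shows.

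The balls of radius $1/4$ around the rows are therefore disjoint, and lie in a ball of radius $7/4$. Comparing volumes gives $M\le7^{4np}$, a contradiction. So $\sum_{k\ne l}\|(U-F)(\xi_k,\xi_l)\|^2\ge1/4$ almost surely. Taking expectations proves~\eqref{eq:block}.

\emph{Step 4: proof of (ii).} Let $G$ equal $U^\perp$ on $\bigcup_iE_i\times E_i$ and zero elsewhere. By~\eqref{eq:block}, $\|G\|^2\ge c_0/N$. Each block of $G$ has $L^2$ norm at most $1/N$. So each entry of $G$, viewed as an integral operator, has operator norm at most $1/N$.

Suppose that a kernel $F$ of rank at most $K$ satisfies $\|U-F\|\le\frac12\sqrt{c_0/N}$. Then $\|U^\perp-F^\perp\|\le\|G\|/2$, and $\|F^\perp\|\le C_n/\sqrt N$ by~\eqref{eq:HS}. Since $\langle G,U^\perp\rangle=\|G\|^2$, duality between the operator and trace norms gives
\begin{equation*}
\frac{c_0}{2N}\le\langle G,F^\perp\rangle
\le\frac{\sqrt{nK}}N\,\|F^\perp\|\le\frac{C_n}N\sqrt{\frac KN}.
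\end{equation*}
This is false when $N$ is a large enough multiple of $K$, the multiple depending only on $n$. Hence $\|U-F\|^2\ge c_n/K$ for every $F$ of rank at most $K$. Taking $F(x,\cdot)$ to be the entrywise projection of $u_x$ onto $V$ gives $\int\err_\nu(x,V)\,d\nu(x)\ge c_n/K$ whenever $\dim V\le K$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:far}}\label{app:far}
\subsection{Part (i)}
Let $\delta=\dist(\Y,\supp\nu)$, $y\in\Y$ and $a\in\supp\nu$. For $x\in\mathbb C^n$ with $\|x-y\|\le\delta/5$, the real part of $\sum_j[x-a]_j^2$ is at least $\|y-a\|^2/2$. So $x\mapsto u_x(a)$ extends holomorphically to this complex ball, with a bound that is uniform in $a$ and $y$.

By Cauchy's estimates, its Taylor polynomial of degree $L$ at $y$ has error at most $C2^{-L}$ on $\Ball(y,\delta/10)$. If the entries of these polynomials lie in a fixed space $\mathcal P$ for all $a$, then their coefficients, as functions of $a$, span a space of dimension at most $n\dim\mathcal P$. In any dimension we may take $\dim\mathcal P=O(L^n)$.

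For odd $n$, the identity $\Delta\|x\|^\alpha=\alpha(\alpha+n-2)\|x\|^{\alpha-2}$ shows that $\Delta_x^{(n+1)/2}$ annihilates $\|x-a\|$ away from $a$. It therefore annihilates $u_x(a)$ and its Taylor polynomials. This operator maps the polynomials of degree at most $L$ onto those of degree at most $L-n-1$. So its kernel $\mathcal P$ has dimension $O(L^{n-1})$.

Covering $\Y$ by finitely many balls $\Ball(y,\delta/10)$ gives a space of dimension $O(L^{\bar n})$ with squared error $O(4^{-L})$. This proves (i).

\subsection{Part (ii)}
Translate so that $\Ball(0,s_0)\subset\Y$, with $0<s_0<\delta/5$. Let $\dim V\le K$ and $\epsilon^2=\sup_\Y\err_\nu(x,V)$. We exhibit more than $K$ functions that are close to $V$ but quantitatively independent.

Put $a^*=a/\|a\|^2$. Let $Z_j$ be the reproducing kernel of the spherical harmonics of degree $j$, for the uniform probability measure $d\theta$ on the unit sphere. The Gegenbauer generating function and connection formula~\cite[\S\S18.12, 18.18]{dlmf} give, for $\|\theta\|=1$ and $|s|<\|a\|$,
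\begin{equation}\label{eq:geg}
\|s\theta-a\|=\|a\|\sum_{j,k\ge0}c_{jk}\Big(\frac{s}{\|a\|}\Big)^{j+2k}
Z_j\Big(\theta,\frac a{\|a\|}\Big),
\end{equation}
where, with $(\cdot)_k$ the rising factorial,
\begin{equation*}
c_{jk}=\frac{(-1/2)_{j+k}\,((1-n)/2)_k}{(n/2)_{j+k}\,k!}.
\end{equation*}
For $n=2$, \eqref{eq:geg} is the product of two binomial series. If $n$ is even, no $c_{jk}$ vanishes. If $n$ is odd, no $c_{j0}$ vanishes. Comparing numerator and denominator factor by factor gives $|c_{jk}|\ge C_n^{-(j+2k)}$ whenever $c_{jk}\ne0$.

Let $Y$ run over an orthonormal basis of spherical harmonics, each extended as a homogeneous polynomial of its degree $j$. Consider the functions
\begin{equation*}
e_{Y,k}(a)=\|a\|\,\|a^*\|^{2k}\,Y(a^*)
\end{equation*}
with $1\le j+2k\le L$ and $c_{jk}\ne0$. Their number $N_L$ satisfies $c_nL^{\bar n}\le N_L\le C_nL^n$.

\emph{They are close to $V$.} Differentiating~\eqref{eq:geg} in $s$ gives
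\begin{equation*}
\int\theta^\top u_{s\theta}\,Y(\theta)\,d\theta
=\sum_k(j+2k)c_{jk}\,s^{j+2k-1}e_{Y,k}.
\end{equation*}
The left side is an $L^2(\nu)$-valued holomorphic function on $|s|<s_0$, bounded uniformly in $Y$. For real $s$, its distance from $V$ is at most $\epsilon$.

We use the two-constants theorem in the following form. A holomorphic function bounded by $1$ on a disc, and by $\eta\le1$ on a diameter, is bounded by $\eta^\vartheta$ on the concentric disc of half the radius, where $\vartheta>0$ is absolute. Apply it to the inner products of the left side with unit vectors orthogonal to $V$. Cauchy's estimates and the lower bound on $|c_{jk}|$ then give
\begin{equation}\label{eq:close}
\dist(e_{Y,k},V)\le C^L\epsilon^\vartheta .
\end{equation}

\emph{They are independent.} Let $e=\sum\alpha_{Y,k}e_{Y,k}$ with $\|\alpha\|=1$. Then $e(a)=\|a\|R(a^*)$ for a polynomial $R$ of degree at most $L$. The terms of a given degree $j+2k$ are orthonormal on the sphere. So some homogeneous part of $R$ has modulus at least $L^{-1/2}$ at some unit vector $\theta$. The coefficients of $t\mapsto R(t\theta)$ are at most $C^L$ times its maximum modulus on $[-1,1]$. Thus $\sup_{\Ball(0,1)}|R|\ge C^{-L}$.

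The Remez inequality~\cite{brudnyi} states that, for a measurable subset $S$ of a ball $\mathcal B$,
\begin{equation*}
\sup_{\mathcal B}|R|\le\big(4n\,{\rm vol}(\mathcal B)/{\rm vol}(S)\big)^L\sup_S|R| .
\end{equation*}
The image of $\nu$ under $a\mapsto a^*$ dominates a positive multiple of Lebesgue measure on a bounded set $E$ of positive volume. Take $\mathcal B\supset E\cup\Ball(0,1)$. Let $S$ be the part of $E$ where $R^2$ is at most twice its mean over $E$, so that ${\rm vol}(S)\ge{\rm vol}(E)/2$. It follows that
\begin{equation}\label{eq:indep}
\|e\|_{L^2(\nu)}\ge C^{-L}.
\end{equation}

Finally, choose $L\le C_nK^{1/\bar n}$ with $N_L>K$. Some $e$ as above is orthogonal to $V$. By~\eqref{eq:close} and~\eqref{eq:indep}, $C^{-L}\le\sqrt{N_L}\,C^L\epsilon^\vartheta$, which proves (ii). \hfill$\square$

\section{Proof of the Bound~\eqref{eq:upq}}\label{app:reuse}
\emph{Step 1: near and far sensors.} Fix $\epsilon>0$. Choose $\delta\in(0,\sigma]$ and a finite set $\mathcal F$ of atoms so that, on
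\begin{equation*}
\mathcal S=\{a:\dist(a,\X)<\delta\}\setminus\mathcal F,
\end{equation*}
$\mu$ exceeds $\mu_c|_{\overline\X}$ by a measure of mass at most $\epsilon$. For $v\in\mathbb Z^n$, let
\begin{equation*}
Q_v=\sigma(v+[0,1)^n),\qquad \mathcal S_v=\mathcal S\cap\sigma(v+[-1,2)^n).
\end{equation*}
Then $\mu(\mathcal S_v)\le\bar q:=C_nq+\epsilon$. Only finitely many cubes $Q_v$ meet $\X$.

Let $J$ be a large integer. Points outside $\mathcal S_v\cup\mathcal F$ are at distance at least $\delta$ from $Q_v\cap\X$. Apply Lemma~\ref{lem:far}(i), with dimension $\lceil2^{J/2}\rceil$, to the restriction of $\mu$ to these points, and extend the resulting functions by zero. Do this for each cube that meets $\X$, and add the indicators of the points of $\mathcal F$.

The resulting linear summary has size $o(2^J)$. For $x\in Q_v\cap\X$, it approximates $z_x\mathbf 1\{a\notin\mathcal S_v\}$ with squared error $o(2^{-J})$, uniformly in $x$. It remains to approximate $z_x\mathbf 1\{a\in\mathcal S_v\}$.

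\emph{Step 2: local expansions.} For each cube that meets $\X$, apply Lemma~\ref{lem:width}(i) to $\mu|_{\mathcal S_v}$ with dimensions $1,2,\dots,2^J$, and orthogonalize the spaces in this order. We get functions $\psi_{vjk}$, with $0\le j\le J$ and $1\le k\le2^j$, that vanish outside $\mathcal S_v$. For fixed $v$ they are orthonormal in $L^2(\mu)$, except that some may be zero. For all other $v$, set $\psi_{vjk}=0$.

For $x\in Q_v\cap\X$, the coefficients $\alpha_{jk}=\int u_x\psi_{vjk}\,d\mu\in\R^n$ satisfy
\begin{gather}
\sum_k\|\alpha_{jk}\|^2\le C_n\bar q\,2^{-j},\label{eq:coef}\\
\Big\|u_x\mathbf 1_{\mathcal S_v}-\sum_{j,k}\alpha_{jk}\psi_{vjk}\Big\|^2_{L^2(\mu)}\le C_n\bar q\,2^{-J}.\label{eq:rem}
\end{gather}
Here~\eqref{eq:coef} holds because the energy at level $j$ is at most the error left by the earlier levels.

\emph{Step 3: sharing the sums.} Put
\begin{gather*}
s_j=J-j+1,\qquad \theta_j=(2\sqrt n+s_j)\sigma,\\
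t_j=\lceil2+2\sqrt n+2s_j\rceil .
\end{gather*}
For each $j$, $k$ and residue class $\kappa\in(\mathbb Z/t_j\mathbb Z)^n$, include the summand
\begin{equation*}
\phi_{jk\kappa}(a,d)=\min\{d,\theta_j\}\sum_{v\in\kappa}\psi_{vjk}(a).
\end{equation*}
There are $\sum_j2^jt_j^n\le C_n2^J$ of these, and they satisfy the Lipschitz condition of Lemma~\ref{lem:risk}(ii).

Fix $x\in Q_v\cap\X$ and a level $j$, and let $\kappa$ be the class of $v$. The sets $\mathcal S_{v+t_jw}$, $w\in\mathbb Z^n$, are disjoint because $t_j\ge3$. Write $r=d-f_x(a)$, and let $g$ be $\min\{d,\theta_j\}$ minus its conditional mean given $a$. We use the bound $\E(Z-s)_+^2\le e^{-s^2/2}$ for standard normal $Z$ and $s\ge0$.

If $a\in\mathcal S_v$, then $f_x(a)\le2\sqrt n\sigma=\theta_j-s_j\sigma$. Hence
\begin{equation*}
\E_x[(g-r)^2\mid a]\le\E_x[(d-\theta_j)_+^2\mid a]\le\sigma^2e^{-s_j^2/2}.
\end{equation*}
If $a\in\mathcal S_{v+t_jw}$ with $w\ne0$, then $f_x(a)\ge(t_j\|w\|_\infty-2)\sigma\ge\theta_j+s_j\|w\|_\infty\sigma$. Hence
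\begin{equation*}
\E_x[g^2\mid a]\le\E_x[(\theta_j-d)_+^2\mid a]\le\sigma^2e^{-s_j^2\|w\|_\infty^2/2}.
\end{equation*}
Let $\tilde\phi_{jk\kappa}$ denote the summand centered under $P_x$. Orthonormality on each set $\mathcal S_{v+t_jw}$ and~\eqref{eq:coef} give
\begin{align*}
&\sigma^{-2}\,\E_x\Big\|\sum_k\alpha_{jk}\big(\tilde\phi_{jk\kappa}-r\psi_{vjk}\big)\Big\|^2\\
&\quad\le\sum_k\|\alpha_{jk}\|^2\Big(e^{-s_j^2/2}+\sum_{w\ne0}e^{-s_j^2\|w\|_\infty^2/2}\Big)\\
&\quad\le C_n\bar q\,2^{-j}e^{-s_j^2/2}.
\end{align*}
The square roots of these bounds, summed over $j$, are at most
\begin{equation*}
C_n\sqrt{\bar q\,2^{-J}}\sum_{s\ge1}2^{s/2}e^{-s^2/4}\le C_n\sqrt{\bar q\,2^{-J}}.
\end{equation*}

\emph{Step 4: conclusion.} Combine this with~\eqref{eq:rem} and Step~1, and add~\eqref{eq:phi0} for the pilot. For large $J$ we have used at most $C_n2^J$ sums, and
\begin{equation*}
\sup_\X\ell_\phi\le C_n\bar q\,2^{-J}+o(2^{-J}).
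\end{equation*}
Given a large $K$, take the largest $J$ for which this bound on the number of sums is at most $K$. Lemma~\ref{lem:risk}(ii) yields $\limsup_KK\EK\le C_n\bar q/\lambda$. Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\end{document}
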